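# Sharp Entropy Concentration for Single and Parallel Agents: An Answer for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exploration policy is designed for the entropy of its state distribution, but what it delivers is a finite dataset. De Paola, Zamboni, Mutti and Restelli (2025) bound the number of samples needed for the entropy of the dataset to fall short by at most $\epsilon$ with probability $1-\delta$. Sharper bounds follow from the statistics literature, where optimality is assessed in the worst case. *How many samples does a given distribution need?* We determine this number up to a universal constant factor, for every distribution, every $\epsilon$, and every $\delta$ below a universal threshold. The upper tail bound has no prefactor and recovers the exact large-deviation exponent. We then extend the analysis to whole trajectories of parallel agents, where the lower bound acquires an additive term that we show to be necessary.

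## 1. Introduction

State entropy maximization (Hazan et al., 2019) seeks a policy whose state distribution $d$ has large entropy $\mathcal H(d)$. With finitely many trials, the entropy of the collected data can be much smaller (Mutti et al., 2022). We call the difference the *entropy deficit*.

The main theorem of De Paola et al. (2025) concerns the deficit $D_n$ of $n$ independent draws from a distribution on $S$ states. It states that

$$\mathbb P(D_n>\epsilon)\le 2S\exp\Big(-\frac{n\epsilon^2\,(1-\sum_s d(s)^2)}{2S^3\,\mathcal H^2(d)}\Big).\tag{1}$$

They use (1) to argue that specialized parallel agents concentrate faster than identical ones. An upper bound cannot rank two sampling distributions unless it is tight for both. Neither (1) nor the sharper bounds reviewed in Section 6 are tight for every $d$. This leaves two questions.

> *What is the sample complexity of each individual distribution?*
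> *What replaces it when the data are trajectories of different agents?*

**Original Contributions.**

- We introduce a *deficit profile*, defined from the law of a single sample (Section 3).
- In the setting of (1), we prove matching upper and lower tail bounds in terms of this profile. They give the sample complexity and the quantiles of the deficit for every $d$, up to universal constants (Section 4).
- We prove two-sided bounds for trajectories of parallel agents, and show that independent draws are the worst case for the Laplace transform of the deficit (Section 5).

## 2. Preliminaries

**Notation.** The state space $\mathcal S$ has $2\le S<\infty$ elements. Its simplex is $\Delta_{\mathcal S}$, with vertices $e_s$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\mathcal H_\alpha(d)=\frac1{1-\alpha}\log\sum_s d(s)^\alpha$ is Rényi entropy. Throughout, $u=\log(1/\delta)$.

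**Sampling Model.** Let $Z_1,Z_2,\dots$ be i.i.d. vectors in $\Delta_{\mathcal S}$ with a finitely supported law $P$ and mean $d$. We discard states with $d(s)=0$. Put

$$\bar Z_n=\frac1n\sum_{j\le n}Z_j,\qquad \hat H_n=\mathcal H(\bar Z_n),\qquad D_n=\mathcal H(d)-\hat H_n .$$

We write $J_n(Q)=\mathbb E_Q\hat H_n$ for the finite-trials objective when the $Z_j$ have law $Q$. Two cases matter.

- *Independent draws.* Here $Z_j=e_s$ with probability $d(s)$. This is the setting of (1). We identify laws on the vertices with distributions on $\mathcal S$.
- *Parallel agents.* In round $j$, each of $m$ agents runs its own fixed policy for $T$ steps in an independent copy of a finite MDP. Then $Z_j$ is the vector of pooled state frequencies of that round.

## 3. Problem Formulation

Empirical entropy is biased downwards because each sample is scored against a distribution that already contains it. We build this effect into a loss.

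**Definition 3.1 (Self-Inclusive Loss).** For real $N\ge1$ and $r,z\in\Delta_{\mathcal S}$, let

$$\ell_{N,r}(z)=-\sum_{s:\,z(s)>0} z(s)\log\Big[\Big(1-\frac1N\Big)r(s)+\frac{z(s)}N\Big],\qquad \Gamma_N(Q)=\min_{r\in\Delta_{\mathcal S}}\mathbb E_Q\,\ell_{N,r}(Z).$$

**Definition 3.2 (Deficit Profile).** For $\rho\ge0$, let

$$\Psi_N(\rho)=\mathcal H(d)-\min_{Q:\ \mathrm{KL}(Q\|P)\le\rho}\Gamma_N(Q).$$

The profile is nonnegative, nonincreasing in $N$ and nondecreasing in $\rho$ (Lemma A.1). We use it to solve the following problem.

> **Instance-Wise Entropy Concentration.** Given $P$, $\epsilon$ and $\delta$, find the sample sizes $n$ for which $\mathbb P(D_n>\epsilon)\le\delta$.

## 4. Sharp Concentration of the Entropy for Independent Draws

This section works in the setting of (1). All proofs are in Appendix A.

**Key Remarks.** The constants $c=10^{-7}$ and $C=10^8$ enter only the lower bounds and have not been optimized. No relation between $n$, $S$ and $\min_s d(s)$ is assumed.

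> **Theorem 4.1.** For every distribution $d$, all integers $1\le N\le n$ and every $\rho>0$,
> $$\mathbb P\big(D_n>\Psi_N(\rho)\big)\le e^{-(n-N+1)\rho},\tag{2}$$
> $$\mathbb P\big(D_n\ge\Psi_{12n}(\rho)\big)\ge c\,e^{-n\rho/c}.\tag{3}$$

In (2), $N-1$ samples are spent on the bias and the rest on confidence. The factor $n-N+1$ is attained: for uniform $d$, $N=2$ and $\rho\uparrow\log S$, the bound becomes $\mathbb P(\hat H_n=0)\le S^{1-n}$, which is an equality.

To evaluate the profile, define

$$b_N=\sum_s d(s)\log\Big(1+\frac{1-d(s)}{N\,d(s)}\Big),\qquad \omega(\rho)=\mathcal H(d)-\min_{\mathrm{KL}(q\|d)\le\rho}\mathcal H(q).$$

**Proposition 4.2.** We have $\max\{b_N,\omega(\rho)\}\le\Psi_N(\rho)\le 2b_N+\omega(\rho)$, and

$$\omega(\rho)=\min\Big\{\mathcal H(d),\ \inf_{\alpha>1}\Big[\mathcal H(d)-\mathcal H_\alpha(d)+\frac{\alpha\rho}{\alpha-1}\Big]\Big\}.\tag{4}$$

> **Corollary 4.3.** Let $\epsilon>0$, $\delta\in(0,1)$ and $n_0=\min\{n\in\mathbb N:\Psi_n(u/n)\le\epsilon\}$.
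>
> (a) Every $n\ge2n_0$ satisfies $\mathbb P(D_n>\epsilon)\le\delta$. If $\delta\le1/C$, no $n<n_0/C$ does.
>
> (b) For every $n$ and $\delta\le1/C$, the $(1-\delta)$-quantile of $D_n$ lies between
> $$\frac1{2C}\big[b_n+\omega(u/n)\big]\qquad\text{and}\qquad 4\big[b_n+\omega(u/n)\big].$$

Both halves of (a) use the same $\epsilon$ and $\delta$. For $\delta\le1/C$, no valid bound can therefore improve on $2n_0$ by more than a universal factor, even at a single distribution.

**Explicit Forms.** For $0<\epsilon\le\mathcal H(d)$, let $I(\epsilon)=\min\{\mathrm{KL}(q\|d):\mathcal H(q)\le\mathcal H(d)-\epsilon\}$ be the exponent in Sanov's theorem. Letting $\rho\uparrow I(\epsilon)$ in (2) and using Proposition 4.2 gives

$$\mathbb P(D_n>\epsilon+2b_N)\le e^{-(n-N+1)\,I(\epsilon)}.\tag{5}$$

With $N\to\infty$ and $N=o(n)$, this recovers the exact large-deviation exponent.

For a direct comparison with (1), let $V$ be the variance of $\log d(X)$ for $X\sim d$. Relaxing (2) shows that it suffices to take

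$$n\ge\frac{4(S-1)}{\epsilon}+\Big(\frac{8V}{\epsilon^2}+\frac{4+\frac43\mathcal H(d)}{\epsilon}\Big)\log\frac1\delta .\tag{6}$$

The order of (6) also follows from earlier results, and it can be far from the truth. For example, give mass $n^{-2}$ to each of $n$ states and split the remainder equally between two others. For fixed small $\delta$, Corollary 4.3(b) and (13) below give a quantile of order $(\log n)/n$. Bounds containing $S/n$ are of constant order here. Bounded differences give $(\log n)/\sqrt n$, even when supplied with the exact bias.

## 5. Concentration in Parallel Settings

States along a trajectory are dependent, so parallel agents require a general law $P$. Write $L^k_{N,r}=\frac1k\sum_{j\le k}\ell_{N,r}(Z_j)$, an average of i.i.d. real variables.

> **Theorem 5.1.** Let $P$ be arbitrary, $1\le N\le n$ and $M=n-N+1$.
>
> (a) For every convex nonincreasing $\phi:\mathbb R\to\mathbb R$,
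> $$\max_r\mathbb E\,\phi\big(L^{2n}_{6n,r}\big)\le\mathbb E\,\phi(\hat H_n)\le\max_r\mathbb E\,\phi\big(L^{M}_{N,r}\big).$$
>
> (b) For every $\rho>0$,
> $$\mathbb P\Big(D_n>\Big(1+\frac1{eM\rho}\Big)\Psi_N(\rho)\Big)\le e^{-M\rho},$$
> $$\mathbb P\Big(D_n\ge\Psi_{12n}(\rho)-\frac{1+\mathcal H(d)}n\Big)\ge c\,e^{-n\rho/c}.$$

No mixing assumption is needed, and the constants do not depend on $S$, $T$ or $m$. Taking $\phi(x)=-x$ in (a) gives, for every finitely supported $Q$,

$$\Gamma_n(Q)\le J_n(Q)\le\Gamma_{6n}(Q).\tag{7}$$

**The Additive Term Is Needed.** Fix $n$, any constant $C'\ge1$ and $\delta\le1/(2C')$. Suppose an episode starts in an absorbing trap with probability $\eta=\delta/n$, and otherwise crosses a corridor of $T$ states. With probability at least $1-\delta$ no episode is trapped, and then $D_n\le0$ for large $T$.

Raising the trap probability to $t=1/(C'n)$ costs relative entropy at most $t\log(t/\eta)\le u/(C'n)$. By Lemma A.1(ii), every $N$ therefore satisfies

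$$\Psi_N\Big(\frac u{C'n}\Big)\ge\frac{\log T}{2C'n}-\log2 .$$

As $T\to\infty$, the gap between this profile and the quantile is at least of order $\mathcal H(d)/n$.

The next result gives closed-form guarantees in terms of the total number of episodes. It applies even with one episode per agent.

**Proposition 5.2.** Let $\hat H$ be the pooled entropy of $K$ independent episodes of equal length, run under arbitrary and possibly different policies. Let $d$ be the expected pooled distribution, and let $\hat H^{\rm iid}$ be the empirical entropy of $K$ independent draws from $d$. Then

$$\mathbb E e^{-\lambda\hat H}\le\mathbb E e^{-\lambda\hat H^{\rm iid}}\qquad\text{for all }\lambda>0.$$

Consequently (2), (5) and (6), computed for independent draws from $d$ with $n=K$, hold for the deficit $\mathcal H(d)-\hat H$.

**Primary Insight.** Disjoint supports alone need not yield a large gain. Two examples with $K=mn$ show the distinction. Both use $\mathbb E D_n\ge b_{6n}$ for independent draws, which follows from (7) with $r=d$.

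- *Random visits within a region.* Each agent draws $n$ states uniformly from its own block of $S/m$ states. The mean deficit is at least $\log(1+\frac{S-m}{6K})$. For identical uniform agents it is at most $\log(1+\frac{S-1}K)$ (Paninski, 2003). If $m\le S/2$, specialization gains at most a factor of 12.
- *Deterministic visits within a region.* The initial state leads to $m$ disjoint deterministic corridors. Assigning one agent to each gives zero deficit. Identical agents choosing corridors uniformly have mean deficit at least $(1-\frac1T)\log(1+\frac{m-1}{6K})$.

In the second example specialization removes all sampling randomness, while in the first most of the bias remains.

## 6. Related Work

**Concentration of Empirical Entropy.** Antos and Kontoyiannis (2001) bound fluctuations about the mean by $O(\log n\sqrt{u/n})$, and Paninski (2003) bounds the bias. Another route writes $D_n$ as $\mathrm{KL}(\bar Z_n\|d)$ plus a linear term. The divergence is $O((S+u)/n)$ with probability $1-\delta$ (Agrawal, 2020). Related bounds are due to Mardia et al. (2020), Guo and Richardson (2021) and Agrawal (2022). Zhao (2022) finds the optimal uniform rate for the linear term.

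These are the closest earlier results, and Agrawal's bound combined with Bernstein's inequality gives the order of (6). We know of no earlier bound matched from below at every distribution and sample size.

**Entropy Estimation.** Jiao et al. (2017) determine the worst-case risk of the plug-in estimator, and Wu and Yang (2016) the minimax risk over all estimators. Cohen et al. (2021) give dimension-free bounds under moment conditions. In exploration, the empirical entropy is itself the objective, so changing the estimator is not an option.

**Large Deviations.** Sanov's bound holds without a prefactor for convex events (Csiszár, 1984), but $\{\mathcal H\le h\}$ is the complement of a convex set. The method of types (Csiszár, 1998) gives the exponent in (5) with a prefactor $\binom{n+S-1}{S-1}$. Formula (4) is a form of the classical duality between source coding exponents and Rényi entropy (Csiszár, 1995).

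**Borrowed Techniques.** Averaging over permutations is due to Hoeffding (1963). Scoring a point after adding it to the sample is a standard leave-one-out device; see Mourtada and Gaïffas (2022). Lemma A.1(iii) is the central condition for an exp-concave loss (van Erven et al., 2015). Lemma A.3 adapts the stopping argument of Hoffmann-Jørgensen (1974). The AM–GM step in Proposition 5.2 is used by Zhao (2022) for log-likelihoods.

## 7. Conclusions

For independent draws, the condition $\Psi_n(\log(1/\delta)/n)\le\epsilon$ determines the sample complexity of every distribution up to a universal factor. The same profile governs trajectories of parallel agents, up to the corrections in Theorem 5.1(b). Two limitations remain. The lower-bound constants are far from practical, and for trajectories we have no closed form for the profile.

## A. Main Proofs

We write $\theta=1/N$ and use the convention $0/0=0$.

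### A.1 Properties of the Loss

**Lemma A.1.** Let $Q$ be finitely supported with mean $d_Q$.

(i) The loss is nonnegative, and $\theta\mapsto\Gamma_{1/\theta}(Q)$ is convex and nonincreasing on $(0,1]$.

(ii) $\Gamma_N(Q)\le\mathcal H(d_Q)$.

(iii) If $r^*$ attains $\Gamma_N(Q)$, then $\mathbb E_Q\exp(\ell_{N,r^*}-\ell_{N,r})\le1$ for every $r$.

*Proof.* (i) The pairs $(\theta,(1-\theta)r)$ form a convex set on which the loss is jointly convex. Minimizing over $r$ therefore leaves a convex function of $\theta$. Gibbs' inequality gives $\ell_{N,r}(z)\ge\mathcal H(z)=\ell_{1,r}(z)\ge0$. The function is thus smallest at $\theta=1$, and hence nonincreasing.

(ii) With $r=d_Q$, the expected loss is convex in $\theta\in[0,1]$. Its endpoint values are $\mathcal H(d_Q)$ and $\mathbb E_Q\mathcal H(Z)\le\mathcal H(d_Q)$.

(iii) Put $w_r=(1-\theta)r+\theta Z$, which is positive wherever $Z$ is. First-order optimality of $r^*$ in the direction of $r$ gives

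$$\mathbb E_Q\sum_{s:Z(s)>0}Z(s)\frac{w_r(s)}{w_{r^*}(s)}\le1.$$

By weighted AM–GM, the sum is at least $\exp(\ell_{N,r^*}(Z)-\ell_{N,r}(Z))$. ∎

### A.2 Comparison with Independent Averages

Let $\mathcal E_k$ be the $\sigma$-field generated by the multiset $\{Z_1,\dots,Z_k\}$. Given $\mathcal E_k$, these vectors are in uniformly random order. For integers $N\le n$, put $M=n-N+1$ and

$$R=\bar Z_{N-1},\qquad U=\frac1M\sum_{j=N}^n\ell_{N,R}(Z_j),$$

where $R$ is any fixed distribution if $N=1$. Also put

$$Y_k=\sum_{j\le k}Z_j,\qquad \chi_k=\sum_{j\le k}\sum_s\frac{Z_j(s)^2}{Y_k(s)}-1=\sum_{j\le k}\sum_s\frac{(Z_j(s)-\bar Z_k(s))^2}{Y_k(s)}.$$

**Lemma A.2.** For every $r\in\Delta_{\mathcal S}$,

$$\mathbb E[U\mid\mathcal E_n]=\mathbb E[\hat H_N\mid\mathcal E_n]\le\hat H_n,\tag{8}$$

$$\mathbb E[\hat H_n\mid\mathcal E_{2n}]\le\hat H_{2n}-\frac{\chi_{2n}}{6n}\le L^{2n}_{6n,r}.\tag{9}$$

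*Proof.* There are three steps.

**Averaging over Permutations.** Given $\mathcal E_n$, each term of $U$ has the law of $\ell_{N,R}(Z_N)=-\langle Z_N,\log\bar Z_N\rangle$. By symmetry among the first $N$ indices, its conditional mean equals that of $\hat H_N$. Concavity of $\mathcal H$ and $\mathbb E[\bar Z_N\mid\mathcal E_n]=\bar Z_n$ give (8).

**Bounding the Gain from One More Sample.** Let $\bar Z_k^{(j)}$ be the mean of the first $k$ vectors with $Z_j$ omitted. These means average to $\bar Z_k$, and

$$\bar Z_k^{(j)}-\bar Z_k=\frac{\bar Z_k-Z_j}{k-1}.$$

Both $\bar Z_k^{(j)}$ and $\bar Z_k$ are coordinatewise at most $Y_k/(k-1)$. Taylor's formula gives $x\log(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$, so

$$\hat H_k-\frac1k\sum_j\mathcal H(\bar Z_k^{(j)})=\frac1k\sum_j\mathrm{KL}(\bar Z^{(j)}_k\|\bar Z_k)\ge\frac{\chi_k}{2k(k-1)}.$$

Write $\mathbb E'$ for expectation given $\mathcal E_{2n}$. Coordinatewise, $\sum_j(Z_j-\bar Z_k)^2=\frac1k\sum_{i<j}(Z_i-Z_j)^2$. For $2\le k\le2n$, exchangeability then gives

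$$\mathbb E'\chi_k=(k-1)a_k,\qquad a_k=\frac12\,\mathbb E'\sum_s\frac{(Z_1(s)-Z_2(s))^2}{Y_k(s)}.$$

The sequence $a_k$ is nonincreasing because $Y_k$ is nondecreasing. By Cauchy–Schwarz, $\sum_{k=n+1}^{2n}1/k\ge2n/(3n+1)$. Therefore

$$\hat H_{2n}-\mathbb E'\hat H_n\ge\sum_{k=n+1}^{2n}\frac{a_k}{2k}\ge\frac{n\,\chi_{2n}}{(2n-1)(3n+1)}\ge\frac{\chi_{2n}}{6n}.$$

**Returning to the Loss.** Jensen's inequality with weights $Z_j(s)/k$ gives

$$\hat H_k-L^k_{N,r}=\sum_{j,s}\frac{Z_j(s)}k\log\frac{(1-\theta)r(s)+\theta Z_j(s)}{\bar Z_k(s)}\le\log\big(1-\theta+\theta(\chi_k+1)\big)\le\theta\chi_k .$$

Taking $k=2n$ and $\theta=1/(6n)$ completes (9). ∎

*Proof of Theorem 5.1(a).* Conditional Jensen and (9) give the left inequality. Conditional Jensen and (8) give

$$\mathbb E\phi(\hat H_n)\le\mathbb E\phi(U).\tag{10}$$

Given $R=r$, the variable $U$ has the law of $L^M_{N,r}$. This gives the right inequality. ∎

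### A.3 Upper Tail Bounds

*Proof of (2).* Let $s^*$ be a mode of $d$. If $N=1$, or if $\rho\ge-\log d(s^*)$, then $\Psi_N(\rho)=\mathcal H(d)$ and the event is empty. Assume neither holds.

**Applying a Chernoff Bound.** Put $\tilde r(s)=(1-\theta)r(s)+\theta$, so that $\ell_{N,r}(e_s)=-\log\tilde r(s)$. Let

$$F(\lambda,r)=\sum_sd(s)\tilde r(s)^\lambda,\qquad F^*(\lambda)=\max_rF(\lambda,r).$$

Theorem 5.1(a) gives $\mathbb Ee^{-\lambda M\hat H_n}\le F^*(\lambda)^M$ for $\lambda>0$. Hence

$$\mathbb P(\hat H_n<h_\lambda)\le e^{-M\rho},\qquad h_\lambda=-\frac{\rho+\log F^*(\lambda)}\lambda.\tag{11}$$

It remains to find $\lambda$ with $h_\lambda\ge\mathcal H(d)-\Psi_N(\rho)$.

**Following the Maximizers.** We describe maximizers of $F(\lambda,\cdot)$ in three ranges.

- For $0<\lambda<1$, the function is strictly concave. Its maximizer is unique, and so continuous in $\lambda$ by compactness.
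- For $\lambda=1$, the maximizers form a convex set. It contains $e_{s^*}$ and every limit point of the preceding maximizers as $\lambda\uparrow1$.
- For $\lambda\ge1$, the function is convex, with vertex values $d(s)+(1-d(s))\theta^\lambda$. Thus $e_{s^*}$ is a maximizer.

These three pieces form a connected set of pairs $(\lambda,r)$ with $F(\lambda,r)=F^*(\lambda)$. On this set define $q(s)=d(s)\tilde r(s)^\lambda/F^*(\lambda)$. The quantity

$$\mathrm{KL}(q\|d)=-\lambda\,\mathbb E_q\ell_{N,r}-\log F^*(\lambda)$$

is continuous. It tends to $0$ as $\lambda\downarrow0$, since $\theta\le\tilde r\le1$, and to $-\log d(s^*)$ as $\lambda\to\infty$. It therefore equals $\rho$ at some pair. At that pair,

$$h_\lambda=\mathbb E_q\ell_{N,r}\ge\Gamma_N(q)\ge\mathcal H(d)-\Psi_N(\rho).\qquad∎$$

*Proof of the upper bound in Theorem 5.1(b).* Let $h=\mathcal H(d)-\Psi_N(\rho)$, and fix $r$ and $h'<h$. Lagrange duality and the Gibbs variational formula give

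$$\sup_{\lambda>0}\Big\{-\frac{\rho+\log\mathbb E e^{-\lambda\ell_{N,r}}}{\lambda}\Big\}=\min_{\mathrm{KL}(Q\|P)\le\rho}\mathbb E_Q\ell_{N,r}\ge h .$$

Choose $\lambda>0$ with $\mathbb Ee^{\lambda(h'-\ell_{N,r})}\le e^{-\rho}$. Jensen's inequality gives $1/\lambda\le(\mathbb E\ell_{N,r}-h')/\rho$. Since $x_+\le e^{tx}/(et)$ for $t>0$,

$$\mathbb E(h'-L^M_{N,r})_+\le\frac{e^{-M\rho}}{eM\lambda}\le\frac{e^{-M\rho}}{eM\rho}\,(\mathbb E\ell_{N,r}-h').$$

Let $h'\uparrow h$ and average over $r=R$. By (10) and $\mathbb EU=J_N(P)\le\mathcal H(d)$,

$$\mathbb E(h-\hat H_n)_+\le e^{-M\rho}\,\frac{\Psi_N(\rho)}{eM\rho}.$$

Markov's inequality finishes the proof. If $\Psi_N(\rho)=0$, the last display shows directly that the event is null. ∎

### A.4 Lower Tail Bounds

**Lemma A.3.** Let $A$ be a sum of $n$ independent, bounded, centered variables, each at most $\kappa\ge0$. Then $\|A_+\|_2\le2\kappa+4\,\mathbb EA_+$.

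*Proof.* Let $A_0=0,A_1,\dots,A_n=A$ be the partial sums. For $y\ge0$, stop at the first $j$ with $A_j>y$. At that time $A_j\le y+\kappa$. The remainder $A-A_j$ is independent of the past, and $\mathbb E(A-A_j)_+\le\mathbb EA_+$ by Jensen's inequality. Thus

$$\mathbb E(A-y-\kappa)_+\le\mathbb P\big(\max_jA_j>y\big)\,\mathbb EA_+ .$$

Integrating over $y$ and using Doob's $L^2$ inequality gives $\frac12\mathbb E(A-\kappa)_+^2\le2\|A_+\|_2\,\mathbb EA_+$. Hence

$$\|A_+\|_2\le\kappa+2\sqrt{\|A_+\|_2\,\mathbb EA_+}\le\kappa+\tfrac12\|A_+\|_2+2\,\mathbb EA_+.\qquad∎$$

**Lemma A.4.** Let the $Z_j$ have a finitely supported law $Q$. Put $\sigma=0$ if $Q$ is supported on vertices, and $\sigma=(1+\Gamma_{12n}(Q))/n$ otherwise. Then

$$\mathbb P_Q\big(\hat H_n\le\Gamma_{12n}(Q)+\sigma\big)\ge800^{-2}.$$

*Proof.* All expectations are under $Q$, which we drop from the notation. Take $N=\lceil n/2\rceil$, so that $M\ge n/2$. Let $r^*$ attain $\Gamma_N$ and write $\ell=\ell_{N,r^*}$. Decompose

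$$X:=\Gamma_{12n}+\sigma-\hat H_n=g+A+W,$$

where

$$g=\Gamma_{12n}-\Gamma_N+\sigma\ge0,\qquad A=\Gamma_N-L^n_{N,r^*},\qquad W=L^n_{N,r^*}-\hat H_n .$$

The variable $A$ is a sum of independent centered terms, each at most

$$\kappa=\max_{z\in\operatorname{supp}Q}\frac{\Gamma_N-\ell(z)}n\in\Big[0,\frac{\Gamma_N}n\Big].$$

Put $x=\mathbb EX_+$. By Cauchy–Schwarz, $x^2\le\mathbb P(X>0)\,\|X_+\|_2^2$. It is therefore enough to show that $x>0$ and $\|X_+\|_2\le800x$.

**Controlling the Nonlinear Remainder.** By (8),

$$MW\le\mathbb E\Big[\sum_{j=N}^n\big(\ell(Z_j)-\ell_{N,R}(Z_j)\big)\,\Big|\,\mathcal E_n\Big].$$

Apply conditional Jensen, and then Lemma A.1(iii) given $R$. This yields $\mathbb Ee^{MW}\le1$. Integrating the tail bound $\mathbb P(W>t)\le e^{-Mt}$ gives $\mathbb EW_+\le2/n$ and $\|W_+\|_2\le3/n$.

**Comparing Two Moments.** Apply Lemma A.1(i) at the three points $\frac1{12n}<\frac1{6n}<\frac1N$, noting that $\frac1N\le\frac{24}{12n}$. It gives

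$$\Gamma_{12n}-\Gamma_{6n}\ge\frac{\Gamma_{12n}-\Gamma_N}{23}.$$

By (7), $\mathbb EX\ge\Gamma_{12n}-\Gamma_{6n}+\sigma$. Hence $x\ge\mathbb EX\ge\max\{g/23,\sigma\}$, and in particular $\mathbb EX_-\le x$. Since $-A=g+W-X$,

$$\mathbb EA_+=\mathbb EA_-\le g+\mathbb EW_++\mathbb EX_-\le24x+\frac2n .$$

Lemma A.3 now gives

$$\|X_+\|_2\le g+\|A_+\|_2+\|W_+\|_2\le119x+2\kappa+\frac{11}n.\tag{12}$$

If $Q$ is not supported on vertices, then $2\kappa+11/n\le11\sigma\le11x$ and $x\ge\sigma>0$, so we are done.

**Removing the Slack for Independent Draws.** Now let $Q$ be supported on vertices, with a mode $s^*$ of probability $q^*$. Two cases are immediate.

- If $\mathbb P(\hat H_n=0)\ge\frac12$, the claim follows from $\Gamma_{12n}\ge0$.
- If $q^*\le\frac1{2n}$, Jensen's inequality gives $\Gamma_{12n}\ge-\log(q^*+\frac1{12n})\ge\log n\ge\hat H_n$.

Assume neither holds. Here $\chi_{2n}$ is the number of distinct states among $2n$ draws, minus one. So $\mathbb E\chi_{2n}\ge\mathbb P(\hat H_n>0)\ge\frac12$. By (7) and (9),

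$$x\ge\Gamma_{12n}-J_n\ge J_{2n}-J_n\ge\frac1{12n}.$$

In particular $\mathbb EA_+\le48x$.

To bound $\kappa$, choose $r^*$ to be largest at $s^*$. This is possible because swapping the largest coordinate into position $s^*$ cannot increase the expected loss. Each draw of $s^*$ then contributes exactly $\kappa$ to $A$.

Let $k=\min\{n,\lfloor1/q^*\rfloor\}$, so that $\frac12\le kq^*\le1$. Let $B$ be the event that the first $k$ draws avoid $s^*$. Since the terms of $A$ are independent and centered,

$$\mathbb EA_+=\mathbb EA_-\ge-\mathbb E[A\mathbf 1_B]=kq^*\kappa\,(1-q^*)^{k-1}\ge\frac\kappa{2e}.$$

Thus $\kappa\le96e\,x\le261x$. Substituting into (12) gives $\|X_+\|_2\le(119+522+132)x\le800x$. ∎

*Proof of (3) and of the lower bound in Theorem 5.1(b).* Let $Q$ attain the minimum defining $\Psi_{12n}(\rho)$. Then $\Gamma_{12n}(Q)\le\Gamma_{12n}(P)\le\mathcal H(d)$. Also $Q\ll P$, so $Q$ is supported on vertices whenever $P$ is. The event $E$ of Lemma A.4 is therefore contained in the event of the claim.

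Put $a=800^{-2}$ and $\Lambda=\log(dQ^{\otimes n}/dP^{\otimes n})$. Under $Q$, the nonnegative variable $\Lambda+e^{-\Lambda}-1$ has mean at most $n\rho$. Markov's inequality gives $\mathbb P_Q(\Lambda>1+2n\rho/a)\le a/2$. Hence

$$\mathbb P_P(E)\ge\mathbb E_Q\big[e^{-\Lambda}\mathbf 1_E\big]\ge\frac a2\,e^{-1-2n\rho/a}\ge c\,e^{-n\rho/c}.\qquad∎$$

### A.5 Closed Forms and Sample Complexity

*Proof of Proposition 4.2.* The choice $Q=P$, $r=d$ gives $\Psi_N(\rho)\ge b_N$. Lemma A.1(ii) gives $\Psi_N(\rho)\ge\omega(\rho)$. Denote the right side of (4) by $\omega^\circ(\rho)$.

**Separating the Bias.** Put $\tilde d=(1-\theta)d+\theta\ge d$, so that $b_N=\mathbb E_d\log(\tilde d/d)$. For every $r$,

$$\mathbb E_d\frac{\tilde r}{\tilde d}=1+(1-\theta)\sum_s\frac{d(s)}{\tilde d(s)}\big(r(s)-d(s)\big)\le1+\mathbb E_d\Big(1-\frac d{\tilde d}\Big)\le1+b_N .$$

Fix $\alpha>1$, and put $\beta=\alpha-1$ and $\lambda=\beta/\alpha$. Both $\tilde d(s)$ and $d(s)/\tilde d(s)$ are nondecreasing functions of $d(s)$. Chebyshev's association inequality and Jensen's inequality give

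$$e^{-\beta\mathcal H_\alpha(d)}=\mathbb E_d\,d^\beta\ge\mathbb E_d\,\tilde d^\beta\cdot\mathbb E_d(d/\tilde d)^\beta\ge e^{-\beta b_N}\,\mathbb E_d\,\tilde d^\beta .$$

By Hölder's inequality,

$$\mathbb E_d\,\tilde r^\lambda\le\big(\mathbb E_d[\tilde r/\tilde d]\big)^\lambda\big(\mathbb E_d\,\tilde d^\beta\big)^{1-\lambda}\le e^{\lambda(2b_N-\mathcal H_\alpha(d))}.$$

If $\mathrm{KL}(q\|d)\le\rho$, the Gibbs variational formula gives $\lambda\,\mathbb E_q\log\tilde r\le\rho+\log\mathbb E_d\tilde r^\lambda$. Hence $\Gamma_N(q)\ge\mathcal H_\alpha(d)-2b_N-\rho/\lambda$. Together with $\Gamma_N\ge0$, this proves $\Psi_N\le2b_N+\omega^\circ$. Letting $N\to\infty$ shows that $\omega\le\omega^\circ$.

**Attaining the Rényi Bound.** The distribution $q_\alpha\propto d^\alpha$ satisfies

$$\mathcal H(q_\alpha)=\mathcal H_\alpha(d)-\frac\alpha{\alpha-1}\mathrm{KL}(q_\alpha\|d).$$

Let $d$ have $k$ modes, and put $\mathcal H_\infty=-\log\max_sd(s)$. As $\alpha$ runs from $1$ to $\infty$, the divergence $\mathrm{KL}(q_\alpha\|d)$ moves continuously from $0$ to $\mathcal H_\infty-\log k$. So $\omega\ge\omega^\circ$ for $\rho$ strictly between these values. At $\rho=0$, both functions vanish.

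For $\mathcal H_\infty-\log k\le\rho\le\mathcal H_\infty$, take $q$ supported on the modes with entropy $\mathcal H_\infty-\rho$. Its divergence from $d$ is $\rho$, and it attains the limit $\alpha\to\infty$ in (4). For larger $\rho$, a point mass is feasible. ∎

*Proof of Corollary 4.3.* By Proposition 4.2, $\Psi_n(u/n)\to0$, so $n_0$ is finite. For $n\ge2n_0$, apply (2) with $N=n_0$ and $\rho=u/n_0$.

If $\delta\le1/C$, then $c\ge e^{-7u/8}$. Applying (3) with $\rho=u/(Cn)$ gives

$$\mathbb P\big(D_n\ge\Psi_{12n}(u/(Cn))\big)\ge e^{-7u/8-u/10}>\delta .$$

When $Cn<n_0$, this threshold is at least $\Psi_{Cn}(u/(Cn))>\epsilon$. This proves (a).

For (b), both $\theta\mapsto b_{1/\theta}$ and $\omega$ are concave, nondecreasing and zero at the origin. The threshold above is therefore at least $\max\{b_n/12,\ \omega(u/n)/C\}$. In the other direction, (2) with $N=\lceil n/2\rceil$ and $\rho=2u/n$ bounds the quantile by $4b_n+2\omega(u/n)$. ∎

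*Proof of (6).* Write $H=\mathcal H(d)$. The centered variable $\log d(X)+H$ is at most $H$, and its log-moment generating function at $\beta$ is $\beta(H-\mathcal H_{1+\beta}(d))$. Bernstein's moment generating function bound gives, for $0<\beta<3/H$,

$$H-\mathcal H_{1+\beta}(d)\le\frac{V\beta}{2(1-\beta H/3)}.$$

Optimizing (4) over $\beta$ yields

$$\omega(\rho)\le\sqrt{2V\rho}+(1+H/3)\rho.\tag{13}$$

The right side is at most $\epsilon/2$ when $1/\rho=8V/\epsilon^2+4(1+H/3)/\epsilon$. Also $b_N\le(S-1)/N$. Apply (2) with this $\rho$ and $N=\lceil4(S-1)/\epsilon\rceil$. ∎

### A.6 Reduction from Episodes to Independent Draws

*Proof of Proposition 5.2.* A totally right-skewed 1-stable variable $\xi$ with scale $\gamma$ and zero shift satisfies $\mathbb Ee^{-y\xi}=\exp(\frac{2\gamma}\pi y\log y)$ for $y\ge0$ (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). Let $(G_s)$ be independent copies of $-\xi$ with $\gamma=\pi\lambda/2$, independent of the data. Then

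$$e^{-\lambda\mathcal H(v)}=\mathbb E_G\,e^{\langle G,v\rangle}\qquad\text{for all }v\in\Delta_{\mathcal S}.$$

Let $v_i$ be the frequency vector of episode $i$ and $d_i$ its mean, so that $d=\frac1K\sum_id_i$. Tonelli's theorem, Jensen's inequality and AM–GM give

$$\mathbb Ee^{-\lambda\hat H}=\mathbb E_G\prod_{i=1}^K\mathbb E_{v_i}e^{\langle G,v_i\rangle/K}\le\mathbb E_G\prod_{i=1}^K\sum_sd_i(s)e^{G_s/K}\le\mathbb E_G\Big(\sum_sd(s)e^{G_s/K}\Big)^K .$$

For independent draws from $d$, both inequalities are equalities. The last expression is therefore $\mathbb Ee^{-\lambda\hat H^{\rm iid}}$.

The proof of (2) used the law of the entropy only through its nonnegativity and the Laplace transform bound leading to (11). So (2) holds for $\hat H$, and (5) and (6) follow as before. ∎
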